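# Exact Sample Complexity of Uniform Gaussian Process Regression under Random Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy observations an agent needs to learn a disturbance, drawn from a Gaussian process (GP), to accuracy $\psi$ everywhere on a ball in $\mathbb R^n$ with probability $1-\delta$. Sun, Khojasteh, Shekhar and Fan (2021) bounded this number from above for randomly sampled locations. We determine it up to a factor $1+o(1)$ as $\psi\to0$, uniformly in $\delta\le1/2$, for every positive continuous sampling density. The formulas are explicit and cover Matérn kernels of every smoothness $\nu$ and, for $n\ge2$, the squared-exponential kernel. We also determine the number needed by the best adaptive strategy. The two answers differ because of the boundary of the ball. At fixed confidence, uniform sampling is asymptotically optimal for a Matérn kernel exactly when $2\nu(n-1)\le n$. For the squared-exponential kernel, every fixed positive continuous density loses an unbounded factor.

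## 1 Introduction

A controller designed for a learned model can be certified only as far as the model error is known. For safety, the error must be bounded at every state that the system may visit. The cost of the certificate is therefore the number of observations needed for uniform accuracy.

Consider the vehicle of Sun et al. (2021), which explores terrain with an unknown disturbance. It samples a ball around its position from a density bounded below by $\underline c$, with noise variance $s^2$, and fits a GP. For a kernel with Hölder exponent $\omega\le1$ whose sample paths satisfy a derivative tail condition, their Theorem 1 states that

$$
\widetilde O\Big(\max\Big\{\frac{2\sqrt n}{\psi},\ \frac{\psi^{-2n/\omega}}{\underline c^{\,2}},\ \frac{s^2\psi^{-2-n/\omega}}{\underline c}\Big\}\Big) \tag{1}
$$

observations give accuracy $\psi$ on the ball. For a five-dimensional state this is at best $\widetilde O(\psi^{-10})$, however smooth the kernel.

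This paper makes three contributions. First, for Matérn kernels we replace (1) by an asymptotic equality with an explicit constant. The answer is the larger of an interior term and a boundary term. Second, we do the same for the squared-exponential (SE) kernel, where the answer at fixed confidence is $\psi^{-2}$ times an explicit logarithmic factor. In both cases we also find the exact cost of the best adaptive strategy. Third, for all the kernels covered by (1), we give a finite-sample bound that removes the middle term and the derivative condition.

**Related work.** Lederer et al. (2021) give uniform error and posterior variance bounds for functions drawn from the prior. Salgia et al. (2024) show that random sampling gives maximal posterior variance $O(\gamma_N/N)$, where $\gamma_N$ is the maximal information gain, assuming uniformly bounded eigenfunctions. Under that assumption, the Matérn exponent $2+n/\nu$ follows up to logarithms. Janz et al. (2026) give information gain bounds that are sharp up to constants. Zheng (2026) finds the worst-case order of the supremum of the standardized posterior error for both kernel families. Plaskota (1998) found the order of the uniform error for noisy integrated Brownian motion on an interval, and Tuo and Wang (2020) treat noiseless Matérn kriging. These results concern orders of magnitude. Exact sup-norm constants are known for the different problem of minimax estimation over Hölder classes (Korostelev, 1993; Donoho, 1994; Gaïffas, 2007). To our knowledge, the exact sample complexities below and the boundary transition are new.

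Several ingredients come from earlier work. Operator concentration for random GP designs is used by Salgia et al. (2024). Our interior variance is the equivalent-kernel calculation (Silverman, 1984), and our boundary variance is a half-space version of the filtering formula of Yovits and Jackson (1955). Polynomial truncation of the SE process is standard and appears in Zheng (2026). The correspondence between polynomials on balls and spheres is developed by Xu (1998). The reduction from adaptive to fixed designs is classical (Kadane et al., 1988).

## 2 Problem setup and notations

Let $B\subset\mathbb R^n$ be a closed ball of radius $\rho$ and volume $|B|$, centered at the origin without loss of generality. Write $|\cdot|$ also for the Euclidean norm, and put $\|f\|_B=\sup_{x\in B}|f(x)|$. We use $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$ and $d\bar\xi=(2\pi)^{-n}d\xi$.

The agent's dynamics are known up to an additive disturbance $d:\mathbb R^n\to\mathbb R^n$. The coordinates of $d$ are independent, centered, continuous GPs with a known isotropic kernel $K$. An observation at $x_i\in B$ is $y_i=d(x_i)+s\varepsilon_i$, where $s>0$ and the $\varepsilon_i$ are independent standard Gaussian vectors.

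**Assumption 1.** The kernel is of one of the following types.

- **(M)** $K(x)=\int e^{i\xi\cdot x}S(\xi)\,d\bar\xi$, where $S(\xi)\asymp(1+|\xi|)^{-2\alpha}$ and $|\xi|^{2\alpha}S(\xi)\to A$ as $|\xi|\to\infty$. Here $\alpha=\nu+n/2$ and $\nu>0$. This includes every Matérn kernel of smoothness $\nu$.
- **(SE)** $K(x)=A\exp(-|x|^2/2\ell^2)$ with $A,\ell>0$.
- **(H)** $\sqrt{2(K(0)-K(x))}\le C_K|x|^\omega$ for all $x$, with $\omega\in(0,1]$.

All limits are taken as $\psi\to0$, **uniformly in** $\delta\in(0,1/2]$, with the other parameters fixed. We write $a\sim b$ for $a/b\to1$.

**Overview of the method.** The analysis has three parts. (i) Operator concentration replaces the random sample by its expectation. (ii) We compute the resulting posterior variance in the interior and at the boundary. (iii) We show that a region with variance $v$ and $M$ effective degrees of freedom produces an error of $(1+o(1))\sqrt{2v\log(M/\delta)}$. The boundary has the larger variance, and the interior has more degrees of freedom.

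## 3 Gaussian process regression and sample complexity

The GP estimate after $N$ observations is the posterior mean

$$
d_N^{(j)}(x)=k_N(x)^\top(K_N+s^2I)^{-1}y^{(j)},
$$

where $k_N(x)=(K(x-x_i))_i$ and $K_N=(K(x_i-x_l))_{i,l}$.

For a probability measure $Q$ on $B$, let $N_Q=N_Q(\psi,\delta)$ be the least $N$ such that $\mathbb P(\|d-d_N\|_B>\psi)\le\delta$ when the locations are drawn independently from $Q$. This is the quantity bounded in (1).

Let $N_*$ be the least $N$ for which *some* strategy achieves the same guarantee with $N$ observations in $B$. The strategy may be adaptive and randomized, and it may use any estimator.

### 3.1 Exact high confidence sample sizes

**Assumption 2.** $Q$ has a positive continuous density $q$ on $B$. We write $q_0=\min_Bq$ and $q_1=\min_{\partial B}q$.

**Theorem 1.** *Suppose (M) and Assumption 2 hold. Define*

$$
\kappa_0=\int\frac{d\bar\xi}{1+|\xi|^{2\nu+n}},\qquad \kappa_1=\Big(1+\frac{2\nu}n\Big)\kappa_0,\qquad L_j=\frac{n-j}{\nu}\log\frac1\psi+\log\frac1\delta .
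$$

*Then*

$$
N_Q\sim s^2A^{\frac n{2\nu}}\max_{j\in\{0,1\}}\frac1{q_j}\Big(\frac{2\kappa_jL_j}{\psi^2}\Big)^{1+\frac n{2\nu}},
\qquad
N_*\sim s^2A^{\frac n{2\nu}}\,|B|\,\Big(\frac{2\kappa_0L_0}{\psi^2}\Big)^{1+\frac n{2\nu}} .
$$

*Proof (sketch).* The full proof is in Appendix B.

- After rescaling by the resolution $h\asymp N^{-1/(2\nu+n)}$, an interior point sees data on all of $\mathbb R^n$, and a boundary point sees data on a half-space. The two limiting variances are $\kappa_0$ and $\kappa_1$.
- The interior contains about $h^{-n}$ cells of size $h$, and the boundary about $h^{1-n}$. This gives $L_0$ and $L_1$.
- An optimal strategy suppresses the boundary term using a vanishing fraction of its observations.

**Theorem 2.** *Suppose (SE) holds. Put $T=\psi^{-2}\log(1/\delta)$ and $m=\log T/\log\log T$. If $n\ge2$ and Assumption 2 holds, then*

$$
N_Q\sim\frac{4s^2}{(n+1)!\,|B|\,q_1}\cdot\frac{m^{n+1}\log(m^{n-1}/\delta)}{\psi^2}.
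$$

*For every $n\ge1$,*

$$
N_*\sim\frac{2s^2}{n!}\cdot\frac{m^{n}\log(m^{n}/\delta)}{\psi^2}.
$$

*Proof (sketch).* The full proof is in Appendix C.

- The posterior error behaves like the error of weighted polynomial regression of degree $(1+o(1))m$.
- Under Assumption 2, its variance is of order $m^{n+1}/N$ at the boundary. An optimal design achieves order $m^n/N$ everywhere.

Dividing the formulas gives the exact price of sampling uniformly.

**Corollary 3.** *Let $Q$ be uniform and $\delta$ fixed. Under (M),*

$$
\frac{N_Q}{N_*}\to\max\Big\{1,\ \frac{(n-1)(n+2\nu)}{n^2}\Big\}^{1+\frac n{2\nu}},
$$

*and the limit is $1$ if and only if $2\nu(n-1)\le n$. Under (SE) with $n\ge2$,*

$$
\frac{N_Q}{N_*}\sim\frac{2(n-1)}{n(n+1)}\,m\to\infty .
$$

For example, if $n=5$ and $\nu=5/2$, then $N_Q$ has order $\psi^{-4}\log^2(1/\psi)$ and $N_Q/N_*\to2.56$.

**Remark.** If $q$ is only measurable with $q\ge\underline c$, the upper bounds on $N_Q$ remain valid with $q_0=q_1=\underline c$. Their proofs use only a continuous minorant of $q$.

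### 3.2 A finite-sample bound for all Hölder kernels

**Theorem 4.** *Suppose (H) holds and $Q$ has a density $q\ge\underline c>0$. Let $0<\psi\le C_K\rho^\omega$, $0<\delta\le1/2$ and $L=\log\frac{C_K\rho^\omega}{\psi\delta}$. Then, with $C$ depending only on $n$ and $\omega$,*

$$
N_Q\le C\,\frac{(s^2+\psi^2)\,C_K^{n/\omega}}{\underline c}\Big(\frac L{\psi^2}\Big)^{1+\frac n{2\omega}} .
$$

The proof is in Appendix D. This improves the exponent in (1) whenever $n>2\omega$. For $\omega<1$, the Matérn kernel with $\nu=\omega$ satisfies (H). Theorem 1 then shows that the dependence on $\psi$ and $\delta$ is optimal under (H), including the logarithm.

## 4 Tracking error

Suppose a controller and a contraction metric have been found for the learned dynamics. Let $\lambda$ be the contraction rate, and let $\mathsf c$ bound the ratio of the metric's uniform upper and lower eigenvalue bounds. Both numbers are fixed in advance. By the robustness result in Sun et al. (2021, Section 4), a trajectory that starts on its reference and remains in $B$ has tracking error at most $\sqrt{\mathsf c}\,\|d-d_N\|_B/\lambda$. The following is immediate.

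**Corollary 5.** *In this setting, $N_Q(\lambda\mathcal E/\sqrt{\mathsf c},\delta)$ random observations guarantee tracking error at most $\mathcal E$ with probability at least $1-\delta$. At fixed $\delta$ and up to logarithms, this number is $\mathcal E^{-2-n/\nu}$ under the hypotheses of Theorem 1, and $\mathcal E^{-2}$ under those of Theorem 2.*

## 5 Discussion and Future Work

We have determined the sample complexity of uniform GP regression to first order for the two standard kernel families. The formulas show when an exploring agent should oversample the edge of the region it wants to certify. Several questions remain.

- Theorems 1 and 2 are asymptotic, and we give no rate for the $o(1)$ terms. Convergence should be slow for the SE kernel, whose length scale does not enter the leading term.
- The formula for $N_Q$ in Theorem 2 excludes $n=1$, where the boundary consists of two points.
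- We count observations and ignore travel. Constraining the locations to a feasible trajectory leaves the lower bound $N_*$ valid, but may change what is attainable.

## Appendix A. Auxiliary results

We work along an arbitrary sequence of pairs $(\psi,\delta)$ with $\psi\to0$ and $\delta\le1/2$. This gives the uniformity in $\delta$. Constants never depend on $\psi$ or $\delta$.

Let $H$ be the reproducing kernel Hilbert space of $K$ on $\mathbb R^n$. For a finite measure $\mu$ on $B$, put

$$
\|f\|_\mu^2=\|f\|_H^2+\int f^2d\mu,\qquad \sigma_\mu^2(x)=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_\mu^2}.
$$

Let $G_\mu$ have $n$ independent centered Gaussian coordinates whose covariance is the reproducing kernel of $(H,\|\cdot\|_\mu)$. A linear functional $l$ of one coordinate has variance $\sup_f l(f)^2/\|f\|_\mu^2$.

Write $[x]$ for the unit mass at $x$. Conditioning on an observation at $x$ with noise variance $b$ replaces $\mu$ by $\mu+[x]/b$ in the covariance. Hence, given the history of any strategy, $d-d_N$ has the law of $G_{\mu_N}$, where

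$$
\mu_N=s^{-2}\sum_{i\le N}[x_i],\qquad \tau:=\mu_N(B)=N/s^2 .
$$

We use three standard facts.

- **Anderson's inequality.** A shift cannot increase the centered Gaussian measure of a symmetric convex set. Thus $d_N$ minimizes the failure probability among all estimators, and that probability is nonincreasing in $N$. Also, $\|\cdot\|_{\mu}\ge a\|\cdot\|_{\mu'}$ implies $\mathbb P(\|G_\mu\|_B>t)\le\mathbb P(\|G_{\mu'}\|_B>at)$.
- **Borell–TIS.** If $G$ has independent centered Gaussian coordinates with variances at most $v$, then $\mathbb P(\sup|G|>\mathbb E\sup|G|+\sqrt{2vu})\le e^{-u}$.
- **Dudley's bound.** If, in addition, the increments have variance at most $Cv(|x-y|/h)^{2\gamma}$ on a set of diameter $O(h)$, then $\mathbb E\sup|G|=O(\sqrt v)$ on that set.

**Lemma 6.** *Let the $x_i$ be independent with law $Q$, which may vary along the sequence. Put $\sigma^2=\max_B\sigma_{\tau Q}^2$, and suppose*

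$$
\sigma^2\log\big((2+\tau\sigma^2)/\delta\big)\to0. \tag{2}
$$

*For each $\epsilon\in(0,1)$, eventually, with probability at least $1-\delta/4$,*

$$
(1-\epsilon)\|f\|_{\tau Q}^2\le\|f\|_{\mu_N}^2\le(1+\epsilon)\|f\|_{\tau Q}^2\quad\text{for all }f\in H .
$$

*Proof.* We use Tropp (2015, Theorem 7.7.1). Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le b$ and $\sum\mathbb EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+b/3$, that theorem applied to both signs gives

$$
\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).
$$

Let $k_x$ represent evaluation at $x$ in $(H,\|\cdot\|_{\tau Q})$. Put $Y_i=s^{-2}k_{x_i}\otimes k_{x_i}$, $X_i=Y_i-\mathbb EY_i$ and $b=\sigma^2/s^2\to0$. The quadratic form of $\sum X_i$ is $\|f\|_{\mu_N}^2-\|f\|_{\tau Q}^2$.

The operator $\Sigma=\sum\mathbb EY_i$ satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le\tau\sigma^2$. Moreover $\|X_i\|\le b$ and $\sum\mathbb EX_i^2\preceq b\Sigma$. Compress to a finite-dimensional subspace, and take $V=b(\Sigma+P)$ with $P$ a rank-one projection. Then $b\le\|V\|\le2b$, so eventually

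$$
\mathbb P\Big(\Big\|\sum X_i\Big\|>\epsilon\Big)\le8(1+\tau\sigma^2)e^{-\epsilon^2/(5b)}.
$$

This bound does not depend on the subspace, so it holds on $H$ by exhaustion. By (2), it is eventually at most $\delta/4$. ∎

The next lemma says that a variance which survives additional observations forces a large supremum.

**Lemma 7.** *Fix $\epsilon\in(0,1/4)$ and $a\in(0,1]$. Let $v>0$ and $M\ge1$, and suppose that $\max_B\sigma^2_{\mu+\mu'}\ge v$ for every measure $\mu'$ on $B$ of mass at most $aM/v$. If $M/\delta$ exceeds a constant depending only on $\epsilon$ and $a$, then*

$$
\mathbb P\Big(\|G_\mu\|_B>(1-3\epsilon)\sqrt{2v\log(M/\delta)}\Big)\ge\tfrac32\delta .
$$

*Proof.* Put $J=\lceil a\epsilon^2M\rceil$ and $u=\sqrt{2\log(M/\delta)}$. Let $Z,Z_1,\dots,Z_J$ be independent standard Gaussians. We choose deterministic points $z_1,\dots,z_J$ successively and set $Y_j=G_\mu^{(1)}(z_j)+\epsilon\sqrt vZ_j$.

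Conditioning on $Y_1,\dots,Y_{j-1}$ adds mass $(j-1)/(\epsilon^2v)\le aM/v$ to $\mu$. We can therefore choose $z_j$ so that $Y_j$ has conditional variance at least $v$. Let $p=\mathbb P(|Z|>(1-\epsilon)u)$. Successive conditioning and Anderson's inequality give

$$
\mathbb P\big(\max_j|Y_j|\le(1-\epsilon)u\sqrt v\big)\le(1-p)^J\le e^{-Jp}.
$$

For large $u$ we have $Jp\ge a\epsilon^2\delta e^{u^2/2}p\ge20\delta$. By concavity, $1-e^{-20\delta}\ge1.9\delta$ for $\delta\le1/2$. Also $\mathbb P(\max_j|Z_j|>2u)\le2M(\delta/M)^4\le0.1\delta$ for large $u$. Subtracting the two probabilities proves the claim. ∎

We usually check the hypothesis with a random pair $(x,f)\in B\times H$ such that

$$
f(x)=1,\qquad \mathbb E\|f\|_\mu^2\le\frac{1-\epsilon}v,\qquad \sup_{y\in B}\mathbb Ef(y)^2\le\frac CM, \tag{3}
$$

where $C\ge1$. With $a=\epsilon/C$, this gives $1/\max_B\sigma_{\mu+\mu'}^2\le\mathbb E\|f\|^2_{\mu+\mu'}\le1/v$, as required.

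**Reduction.** Let $N^\circ\to\infty$ be a claimed asymptotic value. Fix $\theta>0$ and put $N=\lceil\theta N^\circ\rceil$. To prove $N_Q\sim N^\circ$, it suffices to verify (2) and the following two statements, each for some $\epsilon'>0$ depending on $\theta$.

- **(U)** If $\theta>1$, then eventually $\mathbb P(\|G_{\tau Q}\|_B>(1-\epsilon')\psi)\le\delta/2$.
- **(L)** If $\theta<1$, then eventually $\mathbb P(\|G_{\tau Q}\|_B>(1+\epsilon')\psi)\ge3\delta/2$.

Indeed, by Lemma 6 and Anderson's inequality, the failure probability is at most $3\delta/4$ in the first case. It is at least $(1-\delta/4)\,3\delta/2>\delta$ in the second. Monotonicity in $N$ concludes the argument.

Likewise, if (L) holds uniformly over all measures $\mu$ of mass $\tau$ in place of $\tau Q$, then conditioning on the history gives $N_*\ge(1-o(1))N^\circ$.

## Appendix B. Proof of Theorem 1

Here $\|f\|_H^2=\int|\hat f|^2S^{-1}\,d\bar\xi$. Put $U_0=\mathbb R^n$, $U_1=\{x:x_1>0\}$ and

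$$
E(w)=\int\big(|\xi|^{-2\alpha}|1-\hat w|^2+|\hat w|^2\big)\,d\bar\xi .
$$

**Lemma 8.** *For $j\in\{0,1\}$ and $\epsilon>0$, there are real functions $w_j\in C_c^\infty(U_j)$ and $g_j\in C_c^\infty(\mathbb R^n)$ with $g_j(0)=1$ and*

$$
E(w_j)<(1+\epsilon)\kappa_j,\qquad \int|\xi|^{2\alpha}|\hat g_j|^2d\bar\xi+\int_{U_j}g_j^2<\frac{1+\epsilon}{\kappa_j}.
$$

*Proof.* We first allow $w\in L^2(U_j)$ and $g$ in the Sobolev space of order $\alpha$.

*The whole space.* Take $\hat w=(1+|\xi|^{2\alpha})^{-1}$ and $g=w/\kappa_0$. The two expressions equal $\kappa_0$ and $1/\kappa_0$.

*The half-space.* For $\eta\ge0$, let $R_\eta=(\eta+|\xi|^{2\alpha})^{-1}$. The function $\log(1+R_\eta)\in L^1\cap L^2$ is the Fourier transform of a real even function. Let $F$ be the Fourier transform of that function multiplied by $\mathbf 1_{U_1}$. Then $2\operatorname{Re}F=\log(1+R_\eta)$.

For almost every $(\xi_2,\dots,\xi_n)$, the function $F$ lies in the Hardy space $\mathcal H^2$ of the lower half-plane in the variable $\xi_1$. By the Poisson formula, its real part there is nonnegative, and it is bounded if $\eta>0$. For $\operatorname{Re}z\ge0$,

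$$
|1-e^{-z}|\le|z|,\qquad |z-1+e^{-z}|\le|z|^2/2 .
$$

By the first inequality and the Paley–Wiener theorem, $\hat w=1-e^{-F}$ defines a real $w\in L^2(U_1)$. By the second, $F-\hat w$ is integrable and its sections lie in $\mathcal H^1$, so its integral is zero. Since $(1+R_\eta)|1-\hat w|^2=1$, we obtain

$$
\int\big(R_\eta|1-\hat w|^2+|\hat w|^2\big)d\bar\xi=\int2\operatorname{Re}\hat w\,d\bar\xi=\int\log(1+R_\eta)\,d\bar\xi=:I_\eta. \tag{4}
$$

Radial integration by parts gives $I_0=(2\alpha/n)\kappa_0=\kappa_1$. Thus $\eta=0$ yields $E(w)=\kappa_1$.

For $\eta>0$, define $g$ by

$$
\hat g=R_\eta(1-\hat w)=\overline{e^F-1}+\hat w .
$$

Since $|\hat g|\le R_\eta$, the function $g$ lies in the Sobolev space. Since $|e^F-1|\le C_\eta|F|$ in the half-plane, $\overline{e^F-1}$ is the transform of a function vanishing on $U_1$. Hence $g=w$ on $U_1$, and

$$
g(0)=\int R_\eta|1-\hat w|^2d\bar\xi+\int\hat g\,\overline{\hat w}\,d\bar\xi=\int\frac{|\hat g|^2}{R_\eta}\,d\bar\xi+\int_{U_1}g^2=I_\eta
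$$

by (4). So the second expression in the lemma is at most $1/I_\eta$ for $g/I_\eta$. Finally, $I_\eta\uparrow\kappa_1$ as $\eta\downarrow0$.

*Smoothing.* For $g$, use the density of $C_c^\infty$ in the Sobolev space, where evaluation at $0$ is continuous.

For $w$, choose $\phi\in C_c^\infty(U_j)$ with $\int\phi p=p(0)$ for all polynomials $p$ of degree at most $\alpha$. This is possible because monomials are linearly independent on open sets. Then $\hat\phi=1+O(|\xi|^\alpha)$ near $0$, so $E(\phi)<\infty$. Hence $u=w-\phi$ has finite norm $\|u\|_*^2=\int(1+R_0)|\hat u|^2\,d\bar\xi$.

Define $\phi_t\in C_c^\infty(U_j)$ by $\hat\phi_t(\xi)=\hat\phi(\xi/t)-\hat\phi(t\xi)$. As $t\to\infty$, $\hat\phi_t\to1$ boundedly and pointwise off $0$, so $\|u*\phi_t-u\|_*\to0$. For fixed $t$, the function $(1+R_0)|\hat\phi_t|^2$ is bounded. Truncating $u$ to a large ball therefore changes $u*\phi_t$ arbitrarily little in $\|\cdot\|_*$. With this truncation, $\phi+u*\phi_t$ belongs to $C_c^\infty(U_j)$, and its value of $E$ is arbitrarily close to $E(w)$. ∎

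**Step 1: scales.** Let $N^\circ$ be the claimed value of $N_Q$, and take $N$ and $\tau$ as in the reduction. Fix a small $\epsilon$ and put

$$
t_j=\tau q_j,\quad h_j=(At_j)^{-1/2\alpha},\quad v_j=\frac{\kappa_j}{t_jh_j^n},\quad h=\tau^{-1/2\alpha},\quad M_j=h^{j-n}.
$$

Then $h_0\asymp h_1\asymp h\to0$ and $v_0\asymp v_1$. Since $\tau\asymp(L_0/\psi^2)^{\alpha/\nu}$, we have $\log(1/h)=\nu^{-1}\log(1/\psi)+O(\log L_0)$. Hence $\log(M_j/\delta)\sim L_j$, with equality if $j=n$. Substituting $N^\circ$ gives

$$
\Psi^2:=\max_j2v_j\log(M_j/\delta)\sim\theta^{-\nu/\alpha}\psi^2. \tag{5}
$$

By (M), $t_jS(\xi/h_j)\to|\xi|^{-2\alpha}$ for $\xi\ne0$, and

$$
c(1+|\xi|)^{-2\alpha}\le t_jS(\xi/h_j)\le C|\xi|^{-2\alpha}.
$$

These bounds justify dominated convergence below.

**Step 2: upper bound.** For an orthogonal matrix $O$, let $w_{j,x}(y)=h_j^{-n}w_j(O^\top(y-x)/h_j)$. Suppose it is supported in a part of $B$ where $q\ge(1-o(1))q_j$. Apply Cauchy–Schwarz to

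$$
f(x)=\Big(f(x)-\int fw_{j,x}\Big)+\int fw_{j,x}.
$$

Eventually this gives

$$
\sigma_{\tau Q}^2(x)\le\int S(\xi)\,|1-\hat w_j(h_jO^\top\xi)|^2d\bar\xi+(1+o(1))\frac{\|w_j\|_2^2}{t_jh_j^n}=\frac{E(w_j)+o(1)}{t_jh_j^n}\le(1+\epsilon)v_j. \tag{6}
$$

For a large constant $R$, this applies with $j=0$ whenever $\operatorname{dist}(x,\partial B)\ge Rh$.

Every $x\in B$ lies on the boundary of a ball of radius $\rho/2$ contained in $B$. Let $Oe_1$ point from $x$ to the center of that ball. After rescaling about $x$, these balls exhaust $U_1$. So, eventually and uniformly in $x$, the function $w_{1,y}$ with this $O$ is supported in $B$ for all $|y-x|\le ch$. By continuity of $q$, (6) applies with $j=1$ on the layer $\operatorname{dist}(x,\partial B)<Rh$.

Next apply the same decomposition to $f(x)-f(y)$, using $w_{1,x}-w_{1,y}$ and $q\ge q_0$. Fix $0<\gamma<\min(\nu,1)$. For $|x-y|\le ch$, the increment of a coordinate of $G_{\tau Q}$ has variance at most

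$$
\int|1-e^{i\xi\cdot(x-y)}|^2\Big(S(\xi)|1-\hat w_1(h_1O^\top\xi)|^2+\frac{|\hat w_1(h_1O^\top\xi)|^2}{t_0}\Big)d\bar\xi\le Cv_0\Big(\frac{|x-y|}h\Big)^{2\gamma}.
$$

For larger $|x-y|$, the final bound follows from (6).

Cover the interior by $O(M_0)$ sets of diameter at most $h$, and the layer by $O(M_1)$ such sets. By Dudley, Borell–TIS and a union bound, with probability at least $1-\delta/2$,

$$
\|G_{\tau Q}\|_B\le\sqrt{1+\epsilon}\,\Psi+O(\sqrt{v_0}).
$$

Since $v_0=O(\psi^2/L_0)=o(\psi^2)$, (5) gives (U) for small $\epsilon$. Also $\sigma^2=O(\psi^2/L_0)$ and $\tau\sigma^2=O(M_0)$, which gives (2) for every $\theta$.

**Step 3: lower bound.** For $j=0$, draw $x$ uniformly from a small fixed closed ball in the interior of $B$ on which $q<(1+\epsilon)q_0$, and let $O=I$. For $j=1$, draw $x$ uniformly from a small fixed closed cap of $\partial B$ on which $q<(1+\epsilon)q_1$, and let $Oe_1$ be the inward normal. When $n=1$, the cap is a single point.

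In both cases $B\subset x+O\overline{U_j}$. Put $f(y)=g_j(O^\top(y-x)/h_j)$. Then $f(x)=1$, and eventually

$$
\|f\|_{\tau Q}^2\le t_jh_j^n\Big(\int\frac{|\hat g_j(\xi)|^2}{t_jS(\xi/h_j)}\,d\bar\xi+(1+\epsilon)\int_{U_j}g_j^2\Big)\le\frac{(1+\epsilon)^2}{v_j}.
$$

Moreover $\mathbb Ef(y)^2\le C\,\mathbb P(|x-y|\le Ch)\le C'/M_j$. Thus (3) holds with $M=M_j$ and $v=(1-\epsilon)(1+\epsilon)^{-2}v_j$.

Apply Lemma 7 to the index attaining the maximum in (5). For that index $M_j/\delta\to\infty$, because $v_0\asymp v_1$ and $L_0\to\infty$. This proves (L) and the formula for $N_Q$.

**Step 4: optimal sampling.** Now let $N^\circ$ be the claimed value of $N_*$. Define $t_0,h_0,v_0$ with $1/|B|$ in place of $q_0$. Then (5) holds with the maximum restricted to $j=0$.

Draw $x$ uniformly from $B$ and put $f=g_0((\cdot-x)/h_0)$. For every $y$, we have $\mathbb Ef(y)^2\le h_0^n\|g_0\|_2^2/|B|$. Hence, eventually, for every $\mu$ of mass $\tau$,

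$$
\mathbb E\|f\|_\mu^2\le\|f\|_H^2+t_0h_0^n\|g_0\|_2^2\le(1+\epsilon)/v_0 .
$$

So (3) and Lemma 7 give (L) uniformly in $\mu$.

For the converse, raise the uniform density in a thin boundary layer. This produces a continuous density with $q_0\ge(1-\epsilon)/|B|$ and $q_1\ge(\kappa_1/\kappa_0)^{\alpha/\nu}/|B|$. Since $L_1\le L_0$, the formula for $N_Q$ gives $N_*\le N_Q\le(1+o(1))N^\circ/(1-\epsilon)$. ∎

## Appendix C. Proof of Theorem 2

Rescale so that $\rho=1$. This changes $\ell$ and preserves $|B|q_1$. Let $\mathcal P_k$ be the polynomials of degree at most $k$, and let $\langle\cdot\rangle$ denote the average over $B$. Put

$$
\Lambda_k=\binom{k+n+1}{n+1}+\binom{k+n}{n+1}\sim\frac{2k^{n+1}}{(n+1)!}\qquad(k\to\infty).
$$

**Lemma 9.** *Let $k\ge1$.*

*(a) For $p\in\mathcal P_k$, $x\in B$ and $t=\sqrt{1-|x|^2}$, we have $p(x)^2\le\Lambda_k\min\{1,C/(kt)\}\langle p^2\rangle$.*

*(b) For each $x\in\partial B$ there is $p_x\in\mathcal P_k$ with $p_x(x)=\|p_x\|_B=1$ and $\langle p_x^2\rangle=1/\Lambda_k$. For $1/2\le|y|\le1$, the average of $p_x(y)^2$ over $x\in\partial B$ is at most $Ck^{1-n}$.*

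*Proof.* The uniform probability measure on the sphere $\mathbb S^{n+1}\subset\mathbb R^{n}\times\mathbb R^2$ projects to the uniform measure on $B$. Polynomials of degree at most $k$ on this sphere form a rotation-invariant space of dimension $\Lambda_k$. Its reproducing kernel is $Z_k(\zeta\cdot\zeta')$, where $Z_k$ is a polynomial of degree $k$ with $|Z_k|\le Z_k(1)=\Lambda_k$ on $[-1,1]$. This proves $p(x)^2\le\Lambda_k\langle p^2\rangle$. It also proves the first sentence of (b), with $p_x(y)=Z_k(x\cdot y)/\Lambda_k$.

For the rest of (a), put $\zeta=(x,t,0)$. Let $\Phi$ be the degree-$k$ polynomial with

$$
\Phi(\cos\vartheta)=\Big(\frac{\sin((k+1)\vartheta/2)}{(k+1)\sin(\vartheta/2)}\Big)^2 .
$$

The reproducing bound in degree $2k$ shows that $p(x)^2$ is at most $\Lambda_{2k}$ times the spherical average of $p(y)^2\Phi(\zeta\cdot\zeta')^2$, where $\zeta'=(y,r\cos\phi,r\sin\phi)$. Since $|\zeta-\zeta'|\ge t|\sin\phi|$, we have

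$$
0\le\Phi(\zeta\cdot\zeta')\le\min\{1,\ 4/(kt\sin\phi)^2\}.
$$

Averaging over $\phi$ first gives the factor $C/(kt)$, and $\Lambda_{2k}\le C\Lambda_k$.

For the rest of (b), let $r=|y|$. By symmetry, the average in question equals the average of $p_x(rz)^2$ over $z\in\partial B$. The one-dimensional case of (a), where $\Lambda_k=(k+1)^2$, gives

$$
p_x(rz)^2\le2(k+1)^2\int_{1/2}^1p_x(r'z)^2\,dr'.
$$

Averaging over $z$ bounds this by $Ck^2\langle p_x^2\rangle\le C'k^{1-n}$. ∎

**Step 1: polynomial approximation.** Put $W(x)=\sqrt Ae^{-|x|^2/2\ell^2}$. Expanding $e^{x\cdot y/\ell^2}$ gives the standard orthonormal basis $\varphi_\beta=Wx^\beta/(\ell^{|\beta|}\sqrt{\beta!})$ of $H$. Let $V_k=W\mathcal P_k$. For $k\ge1$,

$$
\eta_k:=\sum_{|\beta|>k}\|\varphi_\beta\|_B\le\frac{C^k}{\sqrt{k!}},\qquad \|f\|_H^2\le C^kk!\,\|f\|_B^2\quad(f\in V_k). \tag{7}
$$

The first bound uses $\beta!\ge|\beta|!/n^{|\beta|}$. The second uses $\beta!\le k!$ and the fact that the monomial coefficients of $p\in\mathcal P_k$ are at most $C^k\|p\|_B$. That fact follows by expanding $p$ in tensor Chebyshev polynomials on a cube inside $B$.

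Take either claimed value $N^\circ$, with $\tau$ as in the reduction. Then $cT\le\tau\le CTm^{n+2}$, so $\log\tau\sim\log T$. Consequently, for each fixed $b>0$,

$$
k\sim bm\quad\Longrightarrow\quad C^{\pm k}k!=\tau^{b+o(1)}. \tag{8}
$$

We also need a localizing polynomial. Put $r=\lceil\sqrt m\rceil$ and $\chi_x(y)=(1-|y-x|^2/4)^r$. Under Assumption 2, the function $u=W^2q$ is positive and uniformly continuous. Hence, uniformly in $x,y\in B$,

$$
\chi_x(y)^2\max\Big\{\frac{u(x)}{u(y)},\frac{u(y)}{u(x)}\Big\}\le1+o(1). \tag{9}
$$

**Step 2: reduction to a finite net.** Fix a small $\epsilon$, let $k=\lceil(1+\epsilon)m\rceil$, and let $Q$ be any probability measure on $B$. By (7) and (8), $\tau\eta_k^2\to0$.

Each coordinate of $G_{\tau Q}$ has an expansion $\sum c_\beta\varphi_\beta$ with jointly Gaussian coefficients. Their variances are at most $1$, because $\|\cdot\|_{\tau Q}\ge\|\cdot\|_H$. Split $G_{\tau Q}=G'+G''$ into degrees at most $k$ and degrees above $k$. Then $\mathbb E\|G''\|_B\le n\eta_k$, and each coordinate of $G''$ has variance at most $\eta_k^2$. With probability at least $1-\delta/4$,

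$$
\|G''\|_B\le\eta_k\big(n+\sqrt{2\log(4/\delta)}\big)=o(\psi). \tag{10}
$$

Let $\Pi$ be the $H$-orthogonal projection onto $V_k$. Since $\|f-\Pi f\|_B\le\eta_k\|f\|_H$, we have $\sqrt\tau\|\Pi f\|_{L^2(Q)}\le(1+o(1))\|f\|_{\tau Q}$. Each coordinate of $G'(x)$ therefore has variance at most

$$
(1+o(1))\frac{\Gamma(x)}\tau,\qquad\text{where }\ \Gamma(x)=\sup_{0\ne f\in V_k}\frac{f(x)^2}{\int f^2dQ}. \tag{11}
$$

Regard functions on $B$ as functions of $(x,t)\in\mathbb S^n$. Bernstein's inequality says that a trigonometric polynomial $p$ of degree $k$ satisfies $\|p'\|_\infty\le k\|p\|_\infty$. Applied on great circles, it shows that every $f$ with coordinates in $V_k$ is $Ck\|f\|_B$-Lipschitz on $\mathbb S^n$. A maximal $\epsilon/(Ck)$-separated set $\mathcal N\subset\mathbb S^n$ thus satisfies

$$
\|G'\|_B\le(1-\epsilon)^{-1}\max_{\mathcal N}|G'|. \tag{12}
$$

By volume comparison, $\mathcal N$ has $O(m^n)$ points. For fixed $R$, only $O(m^{n-1})$ of them have $|t|\le R/k$.

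**Step 3: upper bounds.** Suppose $n\ge2$ and Assumption 2 holds. Put

$$
v_Q=\frac{2m^{n+1}}{(n+1)!\,|B|q_1\tau},\qquad\text{so that}\qquad 2v_Q\log(m^{n-1}/\delta)\sim\psi^2/\theta .
$$

For $f=Wp\in V_k$, apply Lemma 9(a) to $\chi_xp\in\mathcal P_{k+2r}$ and use (9). This gives

$$
\Gamma(x)\le(1+o(1))\frac{\Lambda_k}{|B|q(x)}\min\Big\{1,\frac C{k|t|}\Big\}.
$$

At net points with $|t|\le R/k$ we have $q(x)\ge q_1-o(1)$. There the variance (11) is at most $(1+o(1))(1+\epsilon)^{n+1}v_Q$. For a large fixed $R$, it is at most $v_Q/2$ at all other net points.

Since $n\ge2$, we have $\log(m^n/\delta)\le2\log(m^{n-1}/\delta)$. Borell–TIS and a union bound over each group of points give, with probability at least $1-\delta/4$,

$$
\max_{\mathcal N}|G'|^2\le(1+o(1))(1+\epsilon)^{n+1}\psi^2/\theta .
$$

Together with (10) and (12), this proves (U) for small $\epsilon$.

For $N_*$, put $v_*=m^n/(n!\,\tau)$, so that $2v_*\log(m^n/\delta)\sim\psi^2/\theta$. The theorem of Kiefer and Wolfowitz (1960) states that every $D$-dimensional space of continuous functions on a compact set admits a probability measure $Q$ with $f(x)^2\le D\int f^2dQ$ for all $f$ in the space and all $x$. For $V_k$ this gives

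$$
\frac{\Gamma(x)}\tau\le\frac1\tau\binom{k+n}n\sim(1+\epsilon)^nv_* .
$$

A union bound over all of $\mathcal N$ proves (U) for this $Q$, and $N_*\le N_Q$.

In both cases, (11) and the bound on $G''$ give $\sigma^2=O(\psi^2/\log(m/\delta))$ and $\tau\sigma^2=O(m^{n+1})$. So (2) holds for every $\theta$.

**Step 4: lower bounds.** Now take $k=\lfloor(1-\epsilon)m\rfloor$.

For $N_Q$, draw $x$ uniformly from a fixed cap of $\partial B$ on which $q\le(1+\epsilon)q_1$. Put $f=W\chi_xp_x/W(x)\in V_{k+2r}$. Then $f(x)=1$ and $\|f\|_B\le C$. By (7), (8), (9) and Lemma 9(b),

$$
\|f\|_{\tau Q}^2\le\tau^{1-\epsilon+o(1)}+(1+o(1))\frac{\tau|B|q(x)}{\Lambda_k}\le\frac{1+\epsilon+o(1)}{(1-\epsilon)^{n+1}v_Q}.
$$

For $|y|\ge1/2$, Lemma 9(b) gives $\mathbb Ef(y)^2=O(m^{1-n})$. For $|y|<1/2$, the same bound holds because $\chi_x(y)\le(15/16)^r$. So (3) holds with $M=m^{n-1}$ and $v=(1-O(\epsilon))v_Q$. Lemma 7 gives (L).

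For $N_*$, let $\mu$ be any measure on $B$ of mass at most $(1+\epsilon)\tau$, and put $\bar\sigma^2=\max_B\sigma_\mu^2$. Let $f_1,\dots,f_D$ be a $\|\cdot\|_\mu$-orthonormal basis of $V_k$, where $D=\binom{k+n}n$. Bessel's inequality gives $\sum_if_i(x)^2\le\bar\sigma^2$ on $B$. By (7) and (8),

$$
D=\sum_i\|f_i\|_H^2+\int\sum_if_i^2\,d\mu\le\big(D\tau^{1-\epsilon+o(1)}+(1+\epsilon)\tau\big)\bar\sigma^2 .
$$

Hence, eventually and uniformly in $\mu$,

$$
\bar\sigma^2\ge v:=\frac D{(1+2\epsilon)\tau}=(1-O(\epsilon))v_* .
$$

Lemma 7 now applies to every measure of mass $\tau$, with $M=D$ and $a=\epsilon/2$, because $aM/v\le\epsilon\tau$. Since $\log(D/\delta)\sim\log(m^n/\delta)$, this proves (L) uniformly. ∎

## Appendix D. Proof of Theorem 4

Constants here depend only on $n$ and $\omega$. By Anderson's inequality, it suffices to find any estimator with the required accuracy. We use local averages.

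Define $h$ by $h^\omega=\psi/(bC_K\sqrt L)$, where $b\ge2$ is a constant to be chosen. Since $L\ge\log2$, we have $h\le\rho$. Partition $B$ into the Voronoi cells of a maximal $h$-separated subset. There are $M\le(3\rho/h)^n$ cells. Each has diameter at most $2h$ and contains an open ball of radius $h/4$, so it has $Q$-measure at least $p=c\,\underline c\,h^n$. Put

$$
u=\log(3M/\delta)\le C(L+\log b).
$$

On each cell, estimate $d$ by the mean of the observations in that cell. Each of the following statements fails with probability at most $\delta/3$.

- The oscillation of $d$ on every cell is at most $CC_Kh^\omega\sqrt u=C\psi\sqrt{u/L}/b$, by (H), Dudley and Borell–TIS. We fix $b$ so large that this is at most $\psi/2$. Then $u\le CL$.
- If $Np\ge8u$, every cell contains at least $Np/2$ observations, by the multiplicative Chernoff bound.
- In every cell with at least $Np/2$ observations, the mean of the noise has norm at most $Cs\sqrt{u/(Np)}$, by the Gaussian tail bound.

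The error is therefore at most $\psi$ with probability at least $1-\delta$ once $Np\ge CL(1+s^2/\psi^2)$. Substituting $p$ and $h$ gives the stated bound. ∎
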